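# THE EXACT RANGE OF CONSTANT INERTIA FOR FINITE TERMINATION OF A SHRINKING PROJECTION ALGORITHM WITH TIGHT CUTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies finite termination of the inertial shrinking subgradient extragradient algorithms of Tan and Cho. We consider solvable skew-symmetric affine variational inequalities over polyhedra in $\mathbb R^d$, which include linear programs and matrix games. With the original cuts and a step size ratio $\beta\ne1$, no shrinking projection step produces a solution unless the anchor $x_0$ is one. When the slack is removed from the cuts, a constant inertial parameter $\theta$ gives finite termination for all problems and all starting pairs if and only if $-1\le\theta\le0$. For nondegenerate anchors the exact condition is $\theta\le0$. The main step is a nondegenerate example in $\mathbb R^4$, with suitably chosen starting points, on which the algorithm never stops. Such an example exists for every positive constant inertia, and for every prescribed inertial sequence in $(0,1]$, however fast it tends to zero.

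2020 *Mathematics Subject Classification.* 47J20, 47J25, 65K15, 90C33.

*Key words and phrases.* Variational inequality, shrinking projection method, inertial method, finite termination, counterexample.

## 1. Introduction

Given a nonempty closed convex set $\mathcal C\subset\mathbb R^d$ and a mapping $M:\mathbb R^d\to\mathbb R^d$, the variational inequality problem reads

$$\text{(VIP)}\qquad \text{find } x^*\in\mathcal C \text{ such that } \langle Mx^*,x-x^*\rangle\ge0,\quad\forall x\in\mathcal C .$$

Linear programs and matrix games lead to (VIP) with a polyhedron $\mathcal C$ and an affine mapping whose linear part is skew-symmetric. Standard solution methods are the extragradient method of Korpelevich [5] and the subgradient extragradient method (SEGM) of Censor, Gibali and Reich [1].

Tan and Cho [12] combined the SEGM with inertia, adaptive step sizes and the shrinking projection method of Takahashi, Takeuchi and Kubota [11]. Their two algorithms have the form

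$$\begin{cases}u_n=x_n+\theta_n(x_n-x_{n-1}),\quad y_n=P_{\mathcal C}(u_n-\beta\lambda_nMu_n),\\ z_n=P_{\mathcal T_n}(u_n-\lambda_nMy_n),\quad x_{n+1}=P_{H_1\cap\dots\cap H_n}(x_0),\end{cases}$$

where $\mathcal T_n$ and the *cuts* $H_n$ are half-spaces. They proved strong convergence for pseudomonotone problems in Hilbert spaces, for every bounded real sequence $\{\theta_n\}$ and for $\beta$ in an interval around $1$. In their experiment $\beta=1.5$ was faster than $\beta=1$, while inertia brought no gain. They left the reason for the latter open [12, Remark 4.5].

The strongest possible improvement of a convergence theorem is finite termination. For variational inequalities it is usually derived from weak sharpness of the solution set; see, e.g., [7, 8, 13]. That property already fails for unconstrained bilinear problems with a unique solution. Methods that store their cuts offer another route. For the best approximation problem, Pang [9, Theorem 3.5] proved that projecting $x_0$ onto all accumulated supporting half-spaces terminates when the sets are locally conical and $x_0$ is nondegenerate. He also gave a degenerate, nonpolyhedral example without termination [9, Example 3.6]. Related superlinear methods appear in [2, 9]. None of these results involves inertia.

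This paper asks which of the parameters allowed in [12] are compatible with finite termination on solvable skew affine problems over polyhedra. We first compute the slack of the cuts in [12] exactly. For $\beta\ne1$ and a non-solution $x_0$, this slack keeps every computed $x_n$ out of the solution set. For $\beta=1$ it can vanish, and the unmodified self-adaptive algorithm then terminates on unconstrained problems, for suitable parameters (Theorem 3.3). Removing the slack gives *tight cuts*, which are separating half-spaces of the kind used by Solodov and Svaiter [10]. For these we obtain the following classification (Theorem 3.5), where "always" refers to all problems and all starting pairs $x_0,x_1$.

| Constant inertia | Nondegenerate $x_0$ | Arbitrary $x_0$ |
|---|---|---|
| $\theta<-1$ | always stops | may never stop, in $\mathbb R^5$ |
| $-1\le\theta\le0$ | always stops | always stops |
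| $\theta>0$ | may never stop, in $\mathbb R^4$ | may never stop, in $\mathbb R^4$ |

The positive entries are the easier part. We obtain them by combining Pang's compactness argument with Hoffman's bound [4]. Our main contribution is the negative entries, for which we know no precedent. Regular polygons have been used to construct cycles of the heavy-ball method [3]. In our examples the iterates must converge, and it is the limiting normals of the cuts that cycle.

Section 2 collects the tools. Section 3 analyzes the cuts and proves the sufficient conditions. Section 4 constructs the two counterexamples, and Section 5 gives a short summary.

## 2. Preliminaries

We write $P_{\mathcal C}$ for the metric projection, $N_{\mathcal C}(x)$ for the normal cone, and $\hat w=w/\|w\|$ for $w\ne0$. One has

$$\|y-P_{\mathcal C}(x)\|^2\le\|y-x\|^2-\|P_{\mathcal C}(x)-x\|^2,\quad\forall y\in\mathcal C. \tag{2.1}$$

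If $\mathcal C$ is a closed convex cone with polar cone $\mathcal C^\circ$, then

$$y=P_{\mathcal C}(x)\iff y\in\mathcal C,\quad x-y\in\mathcal C^\circ,\quad\langle x-y,y\rangle=0. \tag{2.2}$$

By comparison of volumes, a set of unit vectors in $\mathbb R^d$ with mutual distances at least $\varepsilon$ has at most $(1+2/\varepsilon)^d$ elements. We also need two classical results.

**Lemma 2.1** ([4]). *Let $G\subset\mathbb R^d\times\mathbb R^d$ be a polyhedron such that $G_0=\{p:(p,0)\in G\}$ is nonempty. Then there is $K>0$ with $\operatorname{dist}(y,G_0)\le K\|w\|$ for all $(y,w)\in G$.*

**Lemma 2.2** ([14]). *Every self-mapping of a product of nonempty compact intervals that is continuous in the product topology has a fixed point.*

## 3. Main results

The following conditions are in force throughout this section.

- (C1) The set $\mathcal C\subset\mathbb R^d$ is a polyhedron, and the solution set $S$ of (VIP) is nonempty.
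- (C2) $Mx=Ax+g$, where $A^{\mathsf T}=-A$ and $g\in\mathbb R^d$.

Put $q=P_S(x_0)$. We call $x_0$ *nondegenerate* if it satisfies Pang's condition

- (C3) $x_0-q\in\operatorname{int}N_S(q)$.

Condition (C3) is automatic when the solution is unique.

---

**Algorithm 3.1** The inertial shrinking SEGM with original or tight cuts

**Initialization:** Choose a bounded real sequence $\{\theta_n\}$, $\mu\in(0,1)$, $\beta\in(1/(2-\mu),1/\mu)$ and $x_0,x_1\in\mathbb R^d$. Put $\mathcal C_1=\mathbb R^d$ and $\kappa=1/\beta-1$. For $n=1,2,\dots$ perform the following steps.

*Step 1.* Put $u_n=x_n+\theta_n(x_n-x_{n-1})$.

*Step 2.* Put $y_n=P_{\mathcal C}(u_n-\beta\lambda_nMu_n)$. Stop if $y_n=u_n$, that is, if $u_n\in S$.

*Step 3.* Put $v_n=u_n-\beta\lambda_nMu_n-y_n$, $\mathcal T_n=\{x:\langle v_n,x-y_n\rangle\le0\}$ and $z_n=P_{\mathcal T_n}(u_n-\lambda_nMy_n)$. Write

$$a_n=u_n-y_n,\quad b_n=z_n-y_n,\quad Q_n=\|a_n\|^2+\|b_n\|^2,\quad J_n=\langle Mu_n-My_n,b_n\rangle .$$

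The step sizes obey one of two rules.

- *Self-adaptive rule.* Given $\lambda_1>0$ and a summable sequence $\xi_n\ge0$, put
$$\lambda_{n+1}=\min\{\mu Q_n/(2J_n),\ \lambda_n+\xi_n\}, \tag{3.1}$$
omitting the first entry if $J_n\le0$. Put $\mu_n=\mu\lambda_n/\lambda_{n+1}$.
- *Armijo rule.* Given $\delta>0$ and $\ell\in(0,1)$, let $\lambda_n$ be the first of $\delta,\delta\ell,\delta\ell^2,\dots$ for which $2\lambda_nJ_n\le\mu Q_n$. Put $\mu_n=\mu$.

*Step 4.* Put $\mathcal C_{n+1}=\mathcal C_n\cap H_n$ and $x_{n+1}=P_{\mathcal C_{n+1}}(x_0)$, where

$$H_n=\{p:\|z_n-p\|^2\le\|u_n-p\|^2-\Gamma_n\}.$$

For *original cuts*, $\Gamma_n=\beta_n^\dagger Q_n$ with $\beta_n^\dagger=1-|\kappa|-\mu_n$. For *tight cuts*, $\Gamma_n=\|a_n\|^2-\|b_n\|^2$.

---

With original cuts, the two rules give exactly Algorithms 3.1 and 3.2 of [12]. The condition on $\beta$ says that $|\kappa|<1-\mu$. Put

$$w_n=u_n-z_n=a_n-b_n,\qquad \Delta_n=\|a_n\|^2-\|b_n\|^2-\beta_n^\dagger Q_n .$$

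Expanding the squares shows that the original cut is $2\langle w_n,p-y_n\rangle\le\Delta_n$, and that the tight cut is $\langle w_n,p-y_n\rangle\le0$. Our first lemma turns the estimate in [12, Lemma 3.2] into an identity for the slack $\Delta_n$.

**Lemma 3.1.** *We have $w_n/\lambda_n\in My_n+N_{\mathcal C}(y_n)$ and*

$$\Delta_n=|\kappa|\,\|a_n+\operatorname{sgn}(\kappa)b_n\|^2+(\mu_nQ_n-2\lambda_nJ_n)+\frac2\beta\langle -v_n,b_n\rangle, \tag{3.2}$$

*where all three terms are nonnegative. Both kinds of cuts contain $S$.*

*Proof.* We have $v_n\in N_{\mathcal C}(y_n)$. The definition of $z_n$ gives $w_n=\lambda_nMy_n+sv_n$ with $s\ge0$, $\langle v_n,b_n\rangle\le0$ and $s\langle v_n,b_n\rangle=0$. This proves the inclusion. Since $\lambda_nMu_n=(a_n-v_n)/\beta$, we also get

$$\lambda_nJ_n=\kappa\langle a_n,b_n\rangle+\|b_n\|^2-\langle v_n,b_n\rangle/\beta. \tag{3.3}$$

Hence the right side of (3.2) equals $(|\kappa|+\mu_n)Q_n-2\|b_n\|^2=\Delta_n$. Its second term is nonnegative under either step size rule. Finally, for $p\in S$,

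$$\langle w_n,p-y_n\rangle\le\lambda_n\langle My_n,p-y_n\rangle=\lambda_n\langle Mp,p-y_n\rangle\le0. \qquad\square$$

**Lemma 3.2.** *Suppose that Algorithm 3.1, with either kind of cuts, does not stop. Then $x_n\to q$. Moreover, there are $K\ge1$, an index $n_0$, points $p_n\in S$ and a partition of $\{n\ge n_0\}$ into finitely many classes such that, for $n\ge n_0$,*

1. *$\langle w_n,u_n-y_n\rangle\ge\frac12\|w_n\|^2$, $\|w_n\|\le K\|a_n+b_n\|$ and $0<\|u_n-p_n\|\le K\|w_n\|$;*
2. *$\langle w_n,q-y_n\rangle=0$, and $\langle w_m,p_n-y_m\rangle=0$ for every $m$ in the class of $n$.*

*Proof.* Under the self-adaptive rule, $\{\lambda_n\}$ has a positive limit; see [6] and [12, Lemma 3.1]. The Armijo test holds whenever $\lambda_n\|A\|\le\mu$. In both cases, therefore, $\inf\lambda_n>0$ and $\mu_n\to\mu$. Since $\Delta_n\ge0$, there is $\gamma>0$ such that

$$\langle a_n-b_n,a_n+b_n\rangle=\|a_n\|^2-\|b_n\|^2\ge\Gamma_n\ge\gamma Q_n$$

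for large $n$. Consequently,

$$\gamma\sqrt{Q_n/2}\le\|a_n\pm b_n\|\le\sqrt{2Q_n},\qquad 2\langle w_n,a_n\rangle=\|w_n\|^2+\|a_n\|^2-\|b_n\|^2\ge\|w_n\|^2. \tag{3.4}$$

For $2\le m\le n$, (2.1) gives $\|x_n-x_m\|^2\le\|x_n-x_0\|^2-\|x_m-x_0\|^2$. Also $\|x_n-x_0\|\le\|q-x_0\|$. Thus $\{x_n\}$ converges to some $\bar x$, and so does $\{u_n\}$. From $x_{n+1}\in H_n$ we get $\gamma Q_n\le\|u_n-x_{n+1}\|^2\to0$. Hence $(y_n,w_n/\lambda_n)\to(\bar x,0)$.

For a face $F$ of $\mathcal C$, let $N_F$ be the normal cone to $\mathcal C$ at the relative interior points of $F$. The graph of $M+N_{\mathcal C}$ is the union of the finitely many polyhedra

$$G_F=\{(y,w):y\in F,\ w-My\in N_F\}.$$

Since $A$ is skew-symmetric and $N_F\perp F-F$,

$$\langle w-w',y-y'\rangle=0,\quad\forall (y,w),(y',w')\in G_F. \tag{3.5}$$

Assign to each $n$ a face $F$ with $(y_n,w_n/\lambda_n)\in G_F$. This defines the classes, and we discard the finite ones by increasing $n_0$. For each remaining face, $(\bar x,0)\in G_F$. So $\bar x\in S$, and $\|\bar x-x_0\|\le\|q-x_0\|$ forces $\bar x=q$.

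Lemma 2.1 now gives points $p_n$ with $(p_n,0)\in G_F$ and $\|y_n-p_n\|=O(\|w_n\|)$. Together with (3.4) and $u_n\notin S$, this proves (1). Assertion (2) follows from (3.5). $\square$

We first determine the effect of $\beta$ on the algorithms of [12] themselves.

**Theorem 3.3.** *Assume (C1) and (C2), and use original cuts.*

1. *Let $\beta\ne1$ and $x_0\notin S$. Then $x_n\notin S$ for all computed iterates with $n\ge2$. If also $x_1=x_0$ and $\theta_n\in[-1,0]$ for all $n$, then the algorithm never stops, and $\operatorname{dist}(x_n,S)\ge c\varrho^n$ for all $n$ and some $c,\varrho>0$.*
2. *Let $\beta=1$, $\mathcal C=\mathbb R^d$, $A\ne0$ and $\theta_n\in[-1,0]$ for all $n$. Let $L$ and $\sigma$ be the largest and the least positive singular values of $A$, and put $N=2\lceil(1+3L/(\mu\sigma))^d\rceil$. Use the self-adaptive rule with $\lambda_1\ge\mu/L$ and $\xi_n\ge L/(2\sigma^2)$ for $n\le N$. Then the algorithm stops within $N$ iterations from all starting points.*

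*Proof.* (1) Suppose that $w_n\ne0$ and $\Delta_n=0$. By (3.2), $\kappa>0$, $b_n=-a_n\ne0$ and $\langle v_n,b_n\rangle=0$. Then $J_n=-\langle Aa_n,a_n\rangle=0$, and (3.3) gives $\kappa=1$, which is excluded.

Thus $H_n$ contains the ball about $q$ of radius $r_n=\Delta_n/(2\|w_n\|)>0$, where we set $r_n=\infty$ if $w_n=0$. Put $R_n=\min\{\|x_0-q\|,r_1,\dots,r_n\}$. The point at distance $R_n$ from $q$ on the segment $[q,x_0]$ lies in $\mathcal C_{n+1}$. Hence

$$\operatorname{dist}(x_{n+1},S)\ge\|q-x_0\|-\|x_{n+1}-x_0\|\ge R_n>0 .$$

Under the additional assumptions, $\|u_n-x_0\|\le\|x_n-x_0\|$. So $\operatorname{dist}(u_n,S)\ge R_{n-1}>0$, and the algorithm never stops. For large $n$, (3.2) and Lemma 3.2(1) give

$$r_n\ge\frac{|\kappa|}{2K^2}\|w_n\|\ge\frac{|\kappa|}{2K^3}R_{n-1}.$$

The lower bound follows with $\varrho=|\kappa|/(2K^3)$.

(2) Suppose that the algorithm does not stop at any $n\le N$. Here $v_n=0$, $0\ne a_n=\lambda_nMu_n\in\operatorname{ran}A$ and $b_n=\lambda_nAa_n\perp a_n$. Put $s_n=\|Aa_n\|/\|a_n\|\in[\sigma,L]$. The first entry in (3.1) equals

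$$\frac\mu2\Big(\lambda_n+\frac1{\lambda_ns_n^2}\Big)\ge\frac\mu L .$$

Hence $\lambda_n\ge\mu/L$ for all $n$, so this entry is at most $\lambda_n+L/(2\sigma^2)\le\lambda_n+\xi_n$. It therefore attains the minimum, and $\Delta_n=0$ for $n\le N$ by (3.2).

For every $p\in S$ we have $w_n=\lambda_nA(y_n-p)\perp y_n-p$. Take $p_n=P_S(u_n)$, so that $\|a_n\|\ge\lambda_n\sigma\|u_n-p_n\|$. Then

$$\langle\hat w_n,u_n-p_n\rangle=\langle\hat w_n,a_n\rangle=\frac{\|a_n\|}{\sqrt{1+\lambda_n^2s_n^2}}\ge\frac{\mu\sigma}{\sqrt2L}\|u_n-p_n\| .$$

If $m\le n-2$, then $u_n\in[x_{n-1},x_n]\subset H_m$, so $\langle\hat w_m,u_n-p_n\rangle\le0$. The $N/2$ unit vectors $\hat w_1,\hat w_3,\dots,\hat w_{N-1}$ thus have mutual distances at least $\mu\sigma/(\sqrt2L)$. This contradicts the packing bound in Section 2. $\square$

With tight cuts the obstruction caused by $\beta$ disappears, and only the inertia matters.

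**Lemma 3.4.** *Assume (C1) and (C2), and use tight cuts. The algorithm stops in each of the following cases:*

1. *$\theta_n\in[-1,0]$ for infinitely many $n$;*
2. *(C3) holds and $\theta_n\le0$ for infinitely many $n$.*

*Proof.* Suppose that the algorithm does not stop. We claim that

$$u_n\notin\mathcal C_{n-1}\quad\text{for all large } n. \tag{3.6}$$

Otherwise, choose infinitely many indices with $u_n\in\mathcal C_{n-1}$, all in one class of Lemma 3.2 and at least two apart. For two of them, $m<n$, we have $u_n\in H_m$. Therefore

$$\langle\hat w_m,u_n-p_n\rangle=\langle\hat w_m,u_n-y_m\rangle\le0,\qquad \langle\hat w_n,u_n-p_n\rangle\ge\frac{\|w_n\|}2\ge\frac{\|u_n-p_n\|}{2K}.$$

So $\|\hat w_n-\hat w_m\|\ge1/(2K)$, which is impossible for infinitely many unit vectors. This proves (3.6). It also settles (1), since $\theta_n\in[-1,0]$ implies $u_n\in[x_{n-1},x_n]\subset\mathcal C_{n-1}$.

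In case (2) we may now assume that $\theta_n<-1$ infinitely often. Translate so that $q=0$. By Lemma 3.2(2), all but finitely many cuts have $0$ on their boundary. The others are eventually inactive, because $x_n\to0$. For large $n$, then, $x_n$ is the projection of $x_0$ onto a cone. By (2.2), $\langle x_0,x_n\rangle=\|x_n\|^2$, and $\|x_n\|^2=\|x_0\|^2-\|x_0-x_n\|^2$ is nonincreasing. Moreover, (3.6) gives $x_{n+1}\ne x_n$, so $\langle w_n,x_n\rangle>0$.

Take a large $n$ with $\theta_n<-1$. From $u_n=|\theta_n|x_{n-1}-(|\theta_n|-1)x_n$ we obtain

$$\|u_n\|\ge\|x_{n-1}\|,\qquad\langle x_0,u_n\rangle\ge0.$$

By (C3), there is $\varepsilon>0$ with $\langle x_0,p\rangle\le-\varepsilon\|p\|$ on $S$. Hence $\varepsilon\|p_n\|\le\langle x_0,u_n-p_n\rangle$, and $\|u_n\|\le K'\|w_n\|$ with $K'=K(1+\|x_0\|/\varepsilon)$. For $n_0\le m\le n-2$ it follows that

$$\frac{\|u_n\|}{2K'}\le\langle\hat w_n,u_n\rangle\le|\theta_n|\langle\hat w_n-\hat w_m,x_{n-1}\rangle\le|\theta_n|\,\|\hat w_n-\hat w_m\|\,\|u_n\| .$$

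Since $u_n\ne0$ and $\{\theta_n\}$ is bounded, we again obtain infinitely many uniformly separated unit vectors, a contradiction. $\square$

**Theorem 3.5.** *Consider Algorithm 3.1 with tight cuts, either step size rule, any admissible step size parameters, and $\theta_n\equiv\theta\in\mathbb R$.*

1. *It stops for all $d$, all problems satisfying (C1) and (C2), and all $x_0,x_1$ if and only if $-1\le\theta\le0$.*
2. *It stops for all such data satisfying (C3) if and only if $\theta\le0$.*

*Proof.* Sufficiency is Lemma 3.4. Necessity follows from Theorems 4.3 and 4.4 below. $\square$

## 4. Two counterexamples

In this section the cuts are tight, $M=0$, and $S=\mathcal C$ is a polyhedral cone. Then $z_n=y_n=P_{\mathcal C}(u_n)$, whatever $\beta$, $\mu$ and the step sizes are. We prescribe the cuts first and verify the run by the following lemma.

**Lemma 4.1.** *Let $W_1,W_2,\dots$ be nonzero vectors in $\mathcal C^\circ$. Given $x_0,x_1$, let $x_{n+1}$ be the projection of $x_0$ onto $\{x:\langle W_k,x\rangle\le0,\ 1\le k\le n\}$. Suppose that for every $n\ge1$,*

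$$(1+\theta_n)x_n-\theta_nx_{n-1}\in(\mathcal C\cap W_n^\perp)+(0,\infty)W_n. \tag{4.1}$$

*Then Algorithm 3.1 generates $\{x_n\}$ and never stops.*

*Proof.* Use induction. By (2.2) and (4.1), $u_n-y_n$ is a positive multiple of $W_n$, and $y_n\perp W_n$. Hence $u_n\ne y_n$ and $H_n=\{x:\langle W_n,x\rangle\le0\}$. $\square$

The idea for positive inertia is as follows. The iterates approach $0$ along an infeasible direction. Their norms decrease by almost exactly the factor $\theta_n/(1+\theta_n)$, so extrapolation cancels that direction in $u_n$, and no cut ever removes it. What remains of $u_n$ points at the tips of a pentagram in turn. The resulting cuts reproduce the required decrease.

Identify $\mathbb R^3$ with $\mathbb C\times\mathbb R$. Put $e=(0,1)$ and $\varphi=(1+\sqrt5)/2$. Take $\chi\in(0,\pi/2)$ and small numbers $\omega_1,\dots,\omega_4$, and let $\omega_n=0$ for $n\ge5$. Define the unit vectors

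$$\nu_n=(\exp(i\alpha_n)\sin\chi,\ \cos\chi),\qquad\alpha_n=4\pi n/5+\omega_n .$$

For $n\ge4$, let $E_n$ be the vector orthogonal to $\nu_{n-2}$ and $\nu_{n-3}$ with $\langle e,E_n\rangle=-1$. In the *regular case*, where all $\omega_n=0$, we have $E_n=(2\varphi\cot\chi\,\exp(i\alpha_n),-1)$ and

$$\frac{\langle\nu_k,E_m\rangle}{\sqrt5\cos\chi}=1,\,-\varphi,\,0,\,0,\,-\varphi\quad\text{for}\quad m-k\equiv0,1,2,3,4\pmod5, \tag{4.2}$$

respectively. In that case also $\nu_k+\varphi\nu_{k+1}+\nu_{k+2}=(2+\varphi)\cos\chi\;e$. Hence, for small $\omega_1,\dots,\omega_4$,

- (P) any three consecutive vectors $\nu_k$ form a basis in which $e$ has positive coordinates.

In particular, $\langle e,\zeta\rangle<0$ whenever $\zeta\ne0$ and $\langle\nu_k,\zeta\rangle\le0$ for three consecutive $k$.

The first four iterations are modelled by the following points. Let $X_0=e$ and $X_4=0$, and let $X_1$ be chosen below. Let $X_2$ and $X_3$ be the projections of $e$ onto $\nu_1^\perp$ and $\{\nu_1,\nu_2\}^\perp$, that is,

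$$X_2=e-\cos\chi\;\nu_1,\qquad X_3=e-\frac{\cos\chi}{1+\langle\nu_1,\nu_2\rangle}(\nu_1+\nu_2). \tag{4.3}$$

Put

$$U_n=(1+\theta_n)X_n-\theta_nX_{n-1}\ \ (n\le4),\qquad U_n=E_n\ \ (n\ge5),\qquad F_n=U_n-\langle\nu_n,U_n\rangle\nu_n .$$

Since $X_3=-\|X_3\|^2E_4\ne0$, the vector $U_4$ is a positive multiple of $E_4$ when $\theta_4>0$.

**Lemma 4.2.** *Let $\theta_1,\dots,\theta_4>0$. There are $\chi$, $X_1$ and $\varsigma\in\{-1,1\}$ such that, for all sufficiently small $\omega>0$, the choice*

$$(\omega_1,\omega_2,\omega_3,\omega_4)=(-\omega,\ \omega+2\omega^2,\ \varsigma\omega^2,\ \omega^2)$$

*gives, for all $n\ge1$,*

$$\langle\nu_n,U_n\rangle>0,\qquad\langle\nu_j,F_n\rangle<0\quad\text{whenever }\nu_j\ne\nu_n. \tag{4.4}$$

*Proof.* We have $\langle\nu_j,F_n\rangle=\langle\nu_j-\nu_n,F_n\rangle$. So the second inequality says that the complex component of $F_n$ is nonzero and that its argument is closer to $\alpha_n$ than to $\alpha_j$, modulo $2\pi$. Write this argument as $4\pi n/5+\psi_n$.

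We first treat the regular case, in which the requirement is $|\psi_n|<\pi/5$. With $\eta=\frac{5+\sqrt5}4\sin^2\chi$,

$$\langle\nu_k,\nu_{k\pm1}\rangle=1-\eta,\qquad\langle\nu_k,\nu_{k\pm2}\rangle=1-\varphi^{-2}\eta .$$

Write $\theta=\theta_3$ and $s=(1+\theta)/(2-\eta)$. Choose $\chi$ so that

$$0<\eta<\min\{1,\theta\},\qquad0<s-\theta<1,\qquad s\ne\varphi^2\theta .$$

This is possible: $\eta=\theta/(1+\theta)$ gives $s-\theta=1/(2+\theta)$, and a small change of $\eta$ ensures the last condition. Since $\eta<1$, all products $\langle\nu_j,\nu_k\rangle$ are positive and $\cos^2\chi>1/\sqrt5$.

*The indices $n=1,2$.* Take $X_1=(R\exp(7\pi i/10),0)$. As $R\to\infty$, the directions of $U_1$ and $U_2$ tend to $(\exp(i(\alpha_1-\pi/10)),0)$ and $(\exp(i(\alpha_2+\pi/10)),0)$. Hence $\langle\nu_n,U_n\rangle>0$ for large $R$. Both $-\psi_1$ and $\psi_2$ tend to

$$\arctan\big(\tan(\pi/10)/\cos^2\chi\big),$$

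which lies in $(0,\pi/5)$ because $\tan(\pi/5)=\sqrt5\tan(\pi/10)$. Fix a large $R$.

*The index $n=3$.* By (4.3), the numbers $\langle\nu_j,U_3\rangle/(\eta\cos\chi)$ for $j=1,\dots,5$ are

$$0,\quad-\theta,\quad\varphi^{-2}(s-\theta),\quad-\varphi^{-3}s-\varphi^{-2}\theta,\quad\varphi^{-2}s-\theta .$$

Thus $\langle\nu_3,U_3\rangle>0$, and $\langle\nu_j,F_3\rangle<0$ for $j=1,2,4$. For $j=5$,

$$\langle\nu_5,F_3\rangle/(\eta\cos\chi)=\varphi^{-4}\eta(s-\theta)-\varphi^{-1}\theta<0 .$$

Moreover, $\langle\nu_5-\nu_1,F_3\rangle=\eta\cos\chi\,(\varphi^{-2}s-\theta)\ne0$. As $\alpha_1$ and $\alpha_5$ are symmetric about $\alpha_3$, this gives $\psi_3\ne0$. Let $\varsigma=\operatorname{sgn}\psi_3$.

*The indices $n\ge4$.* Here $\langle\nu_n,U_n\rangle>0$ by (4.2), and $\psi_n=0$ because $2\varphi\cot\chi>\sqrt5\cos\chi\sin\chi$.

Now let $\omega>0$ be small. There are only finitely many distinct inequalities in (4.4). By continuity, all of them hold except possibly those that compare the two nearby vectors $\nu_k$ and $\nu_{k+5}$ with $k\le4$. These require

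$$|\psi_k-\omega_k|<|\psi_k|,\qquad|\psi_n|<|\psi_n-\omega_k|\quad(n=k+5,k+10,\dots).$$

The first inequality holds for $k\le3$, since $\omega_k$ has the sign of $\psi_k$ and $\psi_k$ stays away from zero. For $k=4$, symmetry shows that the complex component of $E_4$ has argument $16\pi/5+(\omega_1+\omega_2)/2=\alpha_4$. So $\psi_4=\omega_4\ne0$.

For the second inequality, $E_6$ and $E_7$ depend smoothly on $\omega_3,\omega_4$ and not on $\omega_1,\omega_2$. Hence $\psi_6,\psi_7=O(\omega^2)$, whereas $|\omega_1|,|\omega_2|\ge\omega$. Finally, $\psi_n=0$ for $n\ge8$. $\square$

The hypothesis of the next theorem covers every positive constant sequence and every sequence in $(0,1]$.

**Theorem 4.3.** *Let $\{\theta_n\}$ be bounded, with $0<\theta_n\le1+\theta_{n+1}$ for all $n$. There are a cone $\mathcal C\subset\mathbb R^4$ defined by fifteen linear inequalities and points $x_0,x_1$ with the following properties. For $M=0$, Condition (C3) holds, Algorithm 3.1 with tight cuts never stops, and*

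$$\lim_{n\to\infty}\ \|x_n-q\|\prod_{k=1}^n\frac{1+\theta_k}{\theta_k}\ \in(0,\infty).$$

*Proof.* Put $B=1+2\sup_n\theta_n$. Fix the data of Lemma 4.2, with $\omega$ so small that (P) holds and every equality in (4.2) holds up to an error of at most $1/(10B)$. The proof has three steps.

*Step 1: a family of candidate orbits.* Let $h>0$ be small, and let $\vartheta$ range over $\Omega=\prod_{n\ge5}[\frac56\theta_n,\frac54\theta_n]$. Put

$$h_4=h,\qquad h_n=\frac{\vartheta_n}{1+\vartheta_n}h_{n-1},\qquad t_n=h_{n-1}-h_n\quad(n\ge5).$$

Then $h_n\le(1-1/B)^{n-4}h$, and

$$\frac{t_{n+1}}{t_n}=\frac{\vartheta_n}{1+\vartheta_{n+1}}\le\frac32,\qquad\sum_{m\ge n}t_m=(1+\vartheta_n)t_n\le Bt_n. \tag{4.5}$$

For $n\ge4$ and $k\ge1$ define

$$\zeta_n=-\sum_{m>n}t_mE_m,\quad\varepsilon_k=\langle\nu_k,\zeta_{k+3}\rangle,\quad\sigma_n=\frac{h_n}{1+\|\zeta_n\|^2},\quad\tau_n=\frac{\langle\nu_n,E_n\rangle}{1+\varepsilon_n\langle\nu_n,\zeta_n\rangle}.$$

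We have $\langle e,\zeta_n\rangle=h_n$. The sequences $\{\zeta_n\}$ and $\{\varepsilon_n\}$ tend to zero and are $O(h)$, and $\tau_n>0$ for small $h$. All estimates in $h$ are uniform in $n$ and $\vartheta$, because $\nu_n$ and $E_n$ take finitely many values.

Since $\nu_k\perp E_{k+2},E_{k+3}$ whenever these vectors are defined,

$$\langle\nu_k,\zeta_n\rangle=\varepsilon_k\quad\text{for } n\ge4,\ \ k\in\{n-3,n-2,n-1\}. \tag{4.6}$$

For $n\ge k+4$ we claim that

$$\langle\nu_k,\zeta_n\rangle-\varepsilon_k=\sum_{m=k+4}^nt_m\langle\nu_k,E_m\rangle\le-\sqrt5\cos\chi\,\Big(\varphi-\frac85\Big)t_{k+4}<0. \tag{4.7}$$

Divide the sum by $\sqrt5\cos\chi$ and first insert the values in (4.2). The sum starts with $-\varphi t_{k+4}$, and each positive term $t_m$ is preceded by $-\varphi t_{m-1}$. By (4.5) it is at most $-(\varphi-\frac32)t_{k+4}$. The errors in (4.2) add at most $t_{k+4}/10$. This proves (4.7). Letting $n\to\infty$ also gives $\varepsilon_k>0$.

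*Step 2: matching the inertia.* For $n\ge5$ put

$$\Lambda_n=\frac{1+\|\zeta_n\|^2}{1+\|\zeta_{n-1}\|^2}(1-t_n\tau_n\varepsilon_n)=1+O(h^2).$$

For small $h$, the mapping

$$\vartheta\mapsto\Big(\frac{\theta_n\Lambda_n}{1+\theta_n(1-\Lambda_n)}\Big)_{n\ge5}$$

sends $\Omega$ into itself. It is continuous in the product topology, since the series for $\zeta_n$ converges uniformly on $\Omega$. Let $\vartheta$ be a fixed point, which exists by Lemma 2.2. Then $h_n/h_{n-1}=\theta_n\Lambda_n/(1+\theta_n)$, that is,

$$(1+\theta_n)\sigma_n=\theta_n\sigma_{n-1}(1-t_n\tau_n\varepsilon_n),\quad n\ge5. \tag{4.8}$$

*Step 3: the cone and the run.* In $\mathbb R\times\mathbb R^3$ put $W_n=(-\varepsilon_n,\nu_n)$, $x_0=(0,e)$, $x_1=(0,X_1)$ and

$$\mathcal C=\{(\sigma,\zeta):\ \sigma+\langle e,\zeta\rangle\le0,\ \ \langle\nu_n,\zeta\rangle\le\varepsilon_n\sigma\ \text{ for all } n\ge1\}.$$

Clearly $W_n\in\mathcal C^\circ$. Fix $k\in\{5,\dots,9\}$. Since $0<\varepsilon_n\to0$, the inequalities with $n=k,k+5,\dots$ are equivalent to just two: the one with the largest $\varepsilon_n$, and $\langle\nu_k,\zeta\rangle\le0$. So $1+4+10=15$ inequalities define $\mathcal C$.

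If $(\sigma,\zeta)\in\mathcal C$ and $\langle e,\zeta\rangle\ge0$, then $\zeta=0$ by (P). The constraints then give $\sigma\le0\le\varepsilon_1\sigma$, so $\sigma=0$. Hence $\langle x_0,x\rangle<0$ on $\mathcal C\setminus\{0\}$, which proves that $q=0$ and that (C3) holds.

Let $x_n$ be the projections in Lemma 4.1. We claim that

$$x_n=\sigma_n(1,\zeta_n),\quad n\ge4. \tag{4.9}$$

By (4.6) and (4.7), the point on the right satisfies the first $n-1$ cuts, and the independent vectors $W_{n-3},W_{n-2},W_{n-1}$ span $(1,\zeta_n)^\perp$. By the definition of $\sigma_n$, the vector $x_0-\sigma_n(1,\zeta_n)$ lies in this span. Its $\mathbb R^3$-component is $e+O(h^2)$, so its three coefficients are positive by (P) when $h$ is small. Now (2.2) proves (4.9).

The coefficients subtracted in (4.3) are positive. For small $h$, therefore, $x_2$ and $x_3$ are the projections of $x_0$ onto $W_1^\perp$ and $\{W_1,W_2\}^\perp$. Consequently $x_n=(0,X_n)+O(h)$ for $n\le4$.

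It remains to check (4.1). For $n\le4$ we have $u_n=(0,U_n)+O(h)$. Thus $\langle W_n,u_n\rangle>0$, and the projection of $u_n$ onto $W_n^\perp$ is $(0,F_n)+O(h)$. Here $\nu_j\ne\nu_n$ for every $j\ne n$. By (4.4) and (P), this projection satisfies all the other constraints of $\mathcal C$ strictly when $h$ is small.

For $n\ge5$, use (4.8), (4.9) and $\zeta_n-\zeta_{n-1}=t_nE_n$ to get

$$\frac{u_n}{\theta_n\sigma_{n-1}t_n}=(0,E_n)-\tau_n\varepsilon_n(1,\zeta_n)=(0,Y_n)+\tau_nW_n,\qquad Y_n=E_n-\tau_n(\nu_n+\varepsilon_n\zeta_n).$$

The definition of $\tau_n$ gives $\langle\nu_n,Y_n\rangle=0$ and $Y_n=F_n+O(h^2)$. By (4.4) and (P), $(0,Y_n)\in\mathcal C\cap W_n^\perp$ for small $h$. So Lemma 4.1 applies, and the algorithm never stops.

Finally, $\|x_n\|/\sigma_n\to1$ and $\sum_nt_n\tau_n\varepsilon_n<\infty$. The stated limit follows from (4.8). $\square$

For inertia below $-1$ the mechanism is different: only one cut is active at a time.

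**Theorem 4.4.** *Let $\theta_n\equiv\theta<-1$. There are a simplicial cone $\mathcal C\subset\mathbb R^5$ and points $x_0,x_1$ such that Algorithm 3.1 with tight cuts and $M=0$ never stops.*

*Proof.* Put $\gamma=1+1/\theta\in(0,1)$ and $\rho=\gamma/4$, so that $u_n=|\theta|(x_{n-1}-\gamma x_n)$. Choose a $4$-periodic sequence of unit vectors $f_n\in\mathbb R^4$ with

$$\langle f_n,f_{n+1}\rangle=\tfrac12,\qquad\langle f_n,f_{n+2}\rangle=\tfrac12\gamma\rho=2\rho^2 .$$

The prescribed Gram matrix has the positive eigenvalues $2+2\rho^2$, $1-2\rho^2$ (twice) and $2\rho^2$. So such vectors exist, and $f_1,\dots,f_4$ form a basis. Let

$$\Phi=\{\zeta\in\mathbb R^4:\langle f_j,\zeta\rangle\le0,\ 1\le j\le4\},\qquad\mathcal C=\Phi\times(-\infty,0],\qquad x_0=(0,1).$$

Take a small $s_1>0$ and ratios $s_{n+1}/s_n\in[\frac34\rho,\frac54\rho]$. Put $W_n=(s_nf_n,1)\in\mathcal C^\circ$ and $\bar s_n=s_n/(1+s_n^2)$. For $k<n$ we have $s_n<s_k\langle f_k,f_n\rangle$, because $\frac54\rho<\frac12$ and $(\frac54\rho)^2<2\rho^2$. Hence the projection of $x_0$ onto the $n$-th cut satisfies all earlier cuts, and

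$$x_{n+1}=x_0-\frac{W_n}{1+s_n^2}=\bar s_n(-f_n,s_n),\quad n\ge1 .$$

For $n\ge3$ this gives $u_n/|\theta|=(Y_n,0)+T_nW_n$, where

$$T_n=\bar s_{n-2}s_{n-2}-\gamma\bar s_{n-1}s_{n-1}>0,\qquad Y_n=\gamma\bar s_{n-1}f_{n-1}-\bar s_{n-2}f_{n-2}-s_nT_nf_n .$$

The condition $\langle f_n,Y_n\rangle=0$ is equivalent to

$$\frac{s_{n-1}}{s_{n-2}}=\frac{1+s_{n-1}^2}{1+s_{n-2}^2}\Big(\rho+\frac{2s_nT_n}{\gamma\bar s_{n-2}}\Big).$$

The right side is $\rho+O(s_1^2)$ uniformly, and it depends continuously on finitely many ratios. For small $s_1$, Lemma 2.2 provides ratios for which these equations hold for all $n\ge3$. Then

$$Y_n/\bar s_{n-2}=\gamma\rho f_{n-1}-f_{n-2}+O(s_1^2).$$

The inner products of the main term with $f_{n-2}$, $f_{n-1}$ and $f_{n+1}$ are $\frac12\gamma\rho-1$, $\gamma\rho-\frac12$ and $\frac12(\gamma^2\rho^2-1)$. All three are negative. So $Y_n\in\Phi\cap f_n^\perp$ for small $s_1$, and (4.1) holds for $n\ge3$.

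It remains to choose $x_1$. The vector $-(1-\gamma^2)s_2f_2$ belongs to $\Phi$. Expand it in the basis dual to $f_1,\dots,f_4$, call the first summand $\gamma Y_2$, and call the sum of the other three $Y_1$. Then $Y_j\in\Phi\cap f_j^\perp$ for $j=1,2$. Define

$$x_1=\gamma x_2+(Y_2,0)+\frac{1-\gamma^2}\gamma W_2 .$$

This gives (4.1) for $n=2$. Using $x_0=W_2-(s_2f_2,0)$ and the formula for $x_2$, we obtain

$$x_0-\gamma x_1=(Y_1,0)+\frac{\gamma^2}{1+s_1^2}W_1,$$

which gives (4.1) for $n=1$. Lemma 4.1 completes the proof. $\square$

**Remark 4.5.** Three comments clarify the scope of the examples.

1. By Lemma 3.4, the same problems with the same starting points are solved in finitely many steps when $\theta_n\equiv0$. It is even enough to set $\theta_n=0$ along any infinite set of indices, however sparse.
2. In Theorem 4.3 the series $\sum_n\theta_n\|x_n-x_{n-1}\|$ converges. So this customary safeguard for inertial methods does not preserve finite termination.
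3. The cones depend on the inertial parameters, and the starting points are specially chosen with $x_1\ne x_0$, as [12] permits. We make no claim about typical starting points, or about the experiment in [12], whose operator is not skew-symmetric.

## 5. Conclusions

We examined how far the convergence theorems of Tan and Cho can be strengthened to finite termination on solvable skew affine problems over polyhedra. A ratio $\beta\ne1$ leaves a slack that keeps the projected iterates from reaching a solution when $x_0$ is not one. With tight cuts, constant inertia guarantees termination exactly for $\theta\in[-1,0]$, and exactly for $\theta\le0$ when the anchor is nondegenerate. Every constant $\theta>0$ can replace finite termination by linear convergence with ratio $\theta/(1+\theta)$. We do not know whether dimensions four and five are the smallest possible, or whether termination can also fail for a nonzero skew affine operator with $x_1=x_0$.

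## References

[1] Y. Censor, A. Gibali and S. Reich, *The subgradient extragradient method for solving variational inequalities in Hilbert space*, J. Optim. Theory Appl. **148** (2011), 318–335.

[2] V. Charisopoulos and D. Davis, *A superlinearly convergent subgradient method for sharp semismooth problems*, arXiv:2201.04611 (2022).

[3] B. Goujaud, A. Taylor and A. Dieuleveut, *Provable non-accelerations of the heavy-ball method*, Math. Program. (2025).

[4] A. J. Hoffman, *On approximate solutions of systems of linear inequalities*, J. Res. Nat. Bur. Standards **49** (1952), 263–265.

[5] G. M. Korpelevich, *The extragradient method for finding saddle points and other problems*, Èkonom. i Mat. Metody **12** (1976), 747–756.

[6] H. Liu and J. Yang, *Weak convergence of iterative methods for solving quasimonotone variational inequalities*, Comput. Optim. Appl. **77** (2020), 491–508.

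[7] P. Marcotte and D. Zhu, *Weak sharp solutions of variational inequalities*, SIAM J. Optim. **9** (1998), 179–189.

[8] S. Matsushita and L. Xu, *On finite convergence of iterative methods for variational inequalities in Hilbert spaces*, J. Optim. Theory Appl. **161** (2014), 701–715.

[9] C. H. J. Pang, *Set intersection problems: supporting hyperplanes and quadratic programming*, Math. Program. **149** (2015), 329–359. Statement numbers refer to arXiv:1212.6843.

[10] M. V. Solodov and B. F. Svaiter, *Forcing strong convergence of proximal point iterations in a Hilbert space*, Math. Program. **87** (2000), 189–202.

[11] W. Takahashi, Y. Takeuchi and R. Kubota, *Strong convergence theorems by hybrid methods for families of nonexpansive mappings in Hilbert spaces*, J. Math. Anal. Appl. **341** (2008), 276–286.

[12] B. Tan and S. Y. Cho, *Two new projection algorithms for variational inequalities in Hilbert spaces*, J. Nonlinear Convex Anal. **23** (2022), 2523–2534.

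[13] T. Q. Trinh, L. V. Vinh and P. T. Vuong, *Finite convergence of extragradient-type methods for solving variational inequalities under weak sharp condition*, Comput. Appl. Math. **41** (2022).

[14] A. Tychonoff, *Ein Fixpunktsatz*, Math. Ann. **111** (1935), 767–776.
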